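\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\def\C{\mathbb{C}}
\def\D{\mathbb{D}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\HH{\mathbb{H}}
\def\hC{\widehat{\mathbb{C}}}
\def\hR{\widehat{\mathbb{R}}}
\def\d{\mathrm{d}}
\def\hol{\mathrm{Hol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Note on Phase Retrieval from the Boundary of a Polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a function holomorphic near a closed polygon is determined, up to a unimodular constant, by its modulus on the boundary, unless this boundary lies on the edges of one of the four reflection tilings of the plane. No irrational angle is needed: a regular pentagon suffices. Among polygons bounded by circular arcs, the exceptions are exactly those tiled by successive mirror images of a polygon whose angles are submultiples of $\pi$. We also determine when a restriction to the Nevanlinna class restores uniqueness, and we list the circular polygons for which uniqueness in that class fails even when the modulus on the unit circle is known.
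\end{abstract}

\maketitle

\section{Introduction}

A phase retrieval problem asks how much of a function can be recovered when only its modulus is recorded. Many such problems, for instance those attached to the Gabor and Cauchy wavelet transforms, are questions about holomorphic functions; see the survey of Grohs, Koppensteiner and Rathmair \cite{GKR}. A unimodular constant factor can never be detected. We therefore call $E$ a \emph{uniqueness set} for a class of functions if any two members $f,g$ of the class with $|f|=|g|$ on $E$ satisfy $g=cf$ with $|c|=1$.

The best understood uniqueness sets are made of lines and circles. Jaming \cite{Ja} showed that two lines meeting at an angle outside $\pi\mathbb Q$ determine entire functions of finite order. Jaming, Kellay and Perez \cite{JKP} obtained a Hardy space version, and Perez \cite[Theorem 2.1]{Pe} proved that two segments crossing at such an angle suffice in an arbitrary domain. Extending work of Pohl, Li and Boche \cite{PLB}, Perez also showed that the unit circle and a smaller concentric circle form a uniqueness set for the Nevanlinna class \cite[Theorem 2.2]{Pe}. Chalendar and Partington \cite{CP} replaced the segments by $C^1$ curves, allowed the inner circle to be in any position, and treated pairs of circles in the disc. They also gave counterexamples for rational angles. For entire functions, Wellershoff \cite{We} described the ambiguities of finite order left by two lines, and Liehr \cite{Li} characterized the families of parallel lines that give uniqueness.

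A single rational corner is thus never enough. Our first aim is to find out what happens when rational corners are joined into a closed curve: which polygons can take the place of the two segments in the theorem of Perez? For entire functions and straight sides this is easy, since the reflections in the sides act on the whole plane. In a general domain they do not act at all. The functions may exist only slightly beyond the polygon, and continuation by reflection is then a priori multivalued. We answer the question for all polygons with straight or circular sides. The answer depends on the lengths of the sides as well as on the angles.

Our second aim is to decide which of these curves can take the place of the inner circle in the theorem on the Nevanlinna class. The exceptions form two families, one coming from finite reflection groups and the other from polar grids. On the way we compare the Nevanlinna class with the class of all holomorphic functions on the disc when no boundary values are given. The growth condition turns out to help in only two configurations.

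The main step is to show that all ambiguities are rational functions of a single one, which must satisfy an autonomous Schwarzian differential equation. The ingredients are classical. The link between circular polygons and the Schwarzian derivative is due to Schwarz (see \cite[Chapter V]{Neh}). The principle that functions sharing a level curve factor through a common function was developed by Stephenson \cite{St}, and for a circle the factorization we obtain is essentially \cite[Theorem 2.12]{CP}. The tilings that appear are the analogues, in M\"obius geometry, of the Coxeter decompositions studied by Felikson \cite{Fe}.

Section 2 fixes the terminology and states the four theorems. Section 3 contains their proofs, followed by examples and by remarks on the hypotheses.

\section{Preliminaries and Statement of Results}

\subsection{Circular Polygons and the Nevanlinna Class}

We write $\D$ for the unit disc, $\T$ for the unit circle, $\HH$ for the upper half-plane, $\hC=\C\cup\{\infty\}$ and $\hR=\R\cup\{\infty\}$. A meromorphic function is \emph{real} on a set if it maps that set into $\hR$. Lines count as circles, and segments count as circular arcs.

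A \emph{circular polygon} is a bounded Jordan domain $P$ whose boundary is a finite union of circular arcs. The maximal such arcs are its \emph{sides}, and the circles carrying them are its \emph{side circles}. A disc is a circular polygon without vertices. We denote by $W(P)$ the group generated by the reflections in the side circles. A \emph{Coxeter polygon} is a circular polygon all of whose interior angles belong to $\{\pi/2,\pi/3,\pi/4,\dots\}$.

A \emph{kaleidoscope} on $P$ is a finite family of disjoint Coxeter polygons, called tiles, such that

-- the union of the closures of the tiles is $\overline P$;

-- two tiles whose boundaries share a circular arc are exchanged by the reflection in that arc.

\noindent We check in Lemma \ref{lem:fold} that a conformal map of a tile onto $\HH$ extends meromorphically to a neighborhood of $\overline P$. We call this extension a \emph{folding map} of the kaleidoscope.

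The angles $\pi/n_j$ of a Coxeter polygon with straight sides satisfy $\sum(1-1/n_j)=2$. Such a polygon is therefore a rectangle or a triangle with $(n_1,n_2,n_3)=(3,3,3)$, $(2,4,4)$ or $(2,3,6)$. Its successive mirror images tile the plane, and we call these four types of tilings the \emph{reflection tilings}. In each of them, a conformal map of a tile onto $\HH$ extends by reflection to an elliptic function that is real on all the edges.

A meromorphic function $F$ on $\D$ is of \emph{bounded type} if it is a quotient of two bounded holomorphic functions. The holomorphic functions of bounded type form the Nevanlinna class $\mathcal N$. A nonzero member of $\mathcal N$ has finite nonzero radial limits almost everywhere, and equalities on $\T$ always refer to these limits, almost everywhere. By the theorems of Nevanlinna and Ahlfors--Shimizu \cite[Chapters VI, VII]{Nev}, $F$ is of bounded type if and only if
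\begin{equation}\label{eq:AS}
\int_\D F^\#(z)^2(1-|z|)\,\d A(z)<\infty,\qquad\text{where } F^\#=\frac{|F'|}{1+|F|^2}.
\end{equation}

Finally, $S_F=(F''/F')'-\frac12(F''/F')^2$ is the Schwarzian derivative. It obeys the chain rule $S_{F\circ G}=(S_F\circ G)\,G'^2+S_G$, and $S_F=S_G$ holds exactly when $F=m\circ G$ for a M\"obius map $m$.

\subsection{Statement of Results}

Let us first observe that holomorphy across the boundary is what makes the question interesting. A conformal map of $P$ onto $\D$ is continuous on $\overline P$ and has the same modulus on $\partial P$ as the constant $1$. If $P$ is a Coxeter polygon, this map even extends past the vertices. Our first result says that every failure of uniqueness is built from this example.

\begin{theorem}\label{thm:circ}
Let $P$ be a circular polygon.
\begin{enumerate}
\item[(i)] $\partial P$ is a uniqueness set for $\hol(\Omega)$ for every domain $\Omega\supset\overline P$ if and only if there is no kaleidoscope on $P$.
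\item[(ii)] Let $\Omega\supset\overline P$ be a simply connected domain. Then $\partial P$ fails to be a uniqueness set for $\hol(\Omega)$ if and only if some kaleidoscope on $P$ has a folding map $\Phi$ that extends meromorphically to $\Omega$. In that case $\Phi$ can be chosen so that nonzero $f,g\in\hol(\Omega)$ have equal moduli on $\partial P$ exactly when $f/g=R\circ\Phi$, with $R$ rational and $|R|=1$ on $\R$.
\end{enumerate}
\end{theorem}

For straight sides, the answer does not depend on the domain.

\begin{theorem}\label{thm:straight}
Let $P$ be a polygon with straight sides and let $\Omega$ be any domain containing $\overline P$. Then $\partial P$ is a uniqueness set for $\hol(\Omega)$ if and only if it is not contained in the edges of a reflection tiling. Moreover, if nonzero $f,g\in\hol(\Omega)$ have equal moduli on $\partial P$, then $f/g$ is a constant or the restriction of an elliptic function.
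\end{theorem}

We next turn to the Nevanlinna class, at first without any data on $\T$.

\begin{theorem}\label{thm:nev}
Let $P$ be a circular polygon with $\overline P\subset\D$. Then $\partial P$ is a uniqueness set for $\mathcal N$ if and only if one of the following holds:
\begin{enumerate}
\item[(a)] $\partial P$ is a uniqueness set for $\hol(\D)$;
\item[(b)] all side circles of $P$ are orthogonal to $\T$;
\item[(c)] all side circles of $P$ pass through one and the same point of $\T$.
\end{enumerate}
\end{theorem}

When the modulus on $\T$ is given as well, the exceptions can be listed.

\begin{theorem}\label{thm:bdry}
Let $P$ be a circular polygon with $\overline P\subset\D$. Then $\T\cup\partial P$ fails to be a uniqueness set for $\mathcal N$ if and only if one of the following holds:
\begin{enumerate}
\item[(A)] $W(P)$ and the reflection in $\T$ generate a finite group;
\item[(B)] for some $h>0$ and some integer $N\geq1$, a M\"obius map of $\D$ onto $\HH$ sends $\partial P$ into the polar grid
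$$
\{z\in\HH:\arg z\in(\pi/N)\Z\}\cup\{z\in\HH:\log|z|\in h\Z\}.
$$
\end{enumerate}
\end{theorem}

If $P$ is a disc, neither (A) nor (B) is possible. We thus recover \cite[Theorem 2.2]{Pe} and its extension in \cite{CP} to nonconcentric circles contained in $\D$.

\section{Proofs and Remarks}

We use the following reformulation throughout. For a domain $\Omega\supset\overline P$, let $K(\Omega)$ be the field of meromorphic functions on $\Omega$ that are real on $\partial P$, and put $\mathcal C(w)=(w-i)/(w+i)$.

Suppose that $f,g\in\hol(\Omega)$ have equal moduli on $\partial P$. If one of them vanishes identically, so does the other. Otherwise $|f/g|=1$ on $\partial P$, so $f/g$ is a unimodular constant or equals $\mathcal C\circ F$ for a nonconstant $F\in K(\Omega)$. Conversely, $\mathcal C\circ F$ is always a quotient of holomorphic functions. Hence $\partial P$ is a uniqueness set for $\hol(\Omega)$ if and only if $K(\Omega)=\R$. Likewise, it is a uniqueness set for $\mathcal N$ if and only if $K(\D)$ contains no nonconstant function of bounded type.

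\subsection{Proof of Theorem \ref{thm:circ}}

We first justify the definition of a folding map.

\begin{lemma}\label{lem:fold}
In a kaleidoscope on $P$, a conformal map of a tile onto $\HH$ extends to a meromorphic function near $\overline P$ that is real on $\partial P$.
\end{lemma}

\begin{proof}
Call $\varphi$ admissible for a tile $T$ if it maps $T$ conformally onto $\HH$ or $-\HH$. Such a map extends across the open sides by reflection. At a vertex of angle $\pi/n$, a M\"obius change of variable turns $T$ locally into the sector $0<\arg z<\pi/n$. Then $\varphi(z^{1/n})$ extends by reflection to a meromorphic function $H$ near $0$, and $\varphi(z)=H(z^n)$. So $\varphi$ has a meromorphic germ at each point of $\overline T$.

If $T'$ shares an arc with $T$ and $\sigma$ is the reflection in this arc, then $\overline{\varphi\circ\sigma}$ is admissible for $T'$. It agrees with $\varphi$ on the arc, so the two maps have the same germs along the closed arc. The tiles whose closures contain a given point $z\in\overline P$ follow one another around $z$, and consecutive ones share an arc ending at $z$. Thus a germ at $z$ that is admissible for one of these tiles is admissible for all of them. It follows that $\varphi$ can be continued along every path in $\overline P$, through admissible germs only. Since $\overline P$ is simply connected, the monodromy theorem gives the extension. It is real on the boundary of every tile, hence on $\partial P$.
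\end{proof}

A folding map that is meromorphic on $\Omega$ is therefore a nonconstant element of $K(\Omega)$. This proves one implication in each of (i) and (ii). Every domain containing $\overline P$ has a simply connected subdomain containing $\overline P$. The rest of the theorem thus reduces to the following claim: \emph{if $\Omega$ is simply connected and $K(\Omega)\neq\R$, then $K(\Omega)=\R(\Phi)$ for a folding map $\Phi$.}

\medskip\noindent\emph{Step 1: a generator.}
Let $\phi:P\to\HH$ be conformal. By Carath\'eodory's theorem, it extends to a homeomorphism of $\overline P$ onto $\HH\cup\hR$. For $F\in K(\Omega)$, the function $F\circ\phi^{-1}$ extends by reflection to a meromorphic function on $\hC$, so it is a rational function with real coefficients. This embeds $K(\Omega)$ in $\R(t)$. By L\"uroth's theorem, every subfield of $\R(t)$ that strictly contains $\R$ is generated over $\R$ by one element. Hence $K(\Omega)=\R(\Phi)$ for a nonconstant $\Phi$.

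As $\Phi\circ\phi^{-1}$ is real and maps $\hC$ onto itself, for every $w\in\hC$ at least one of $w,\bar w$ is a value of $\Phi$ on $\overline P$.

\medskip\noindent\emph{Step 2: a differential equation.}
For a M\"obius map $m$, the chain rule gives
$$
\frac{S_{\Phi\circ m}}{(\Phi\circ m)'^2}=\frac{S_\Phi}{\Phi'^2}\circ m.
$$
If $m$ sends a real interval into a side of $P$, the left-hand side is real on that interval. Therefore $S_\Phi/\Phi'^2$ belongs to $K(\Omega)$, and there is a real rational function $Q$ with
\begin{equation}\label{eq:ode}
S_\Phi+Q(\Phi)\,\Phi'^2=0\qquad\text{on }\Omega.
\end{equation}
Equivalently, every local inverse $\psi$ of $\Phi$ satisfies $S_\psi=Q$.

Suppose that $\Phi$ takes the value $w_0$ with multiplicity $n$ at some point of $\Omega$. Comparing leading terms in \eqref{eq:ode}, we find
$$
\lim_{w\to w_0}(w-w_0)^2Q(w)=\frac12\Big(1-\frac1{n^2}\Big),
$$
with $w^2Q(w)$ on the left when $w_0=\infty$. So the multiplicity depends only on $w_0$, and we denote it by $n(w_0)$. Since $Q$ is real, the last sentence of Step 1 shows that this formula defines a positive integer $n(w)$ for every $w\in\hC$, and that $n(\bar w)=n(w)$. We have $n(w)=1$ for all but finitely many $w$.

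\medskip\noindent\emph{Step 3: all critical values are real.}
Near a point where $\Phi$ takes a real value with multiplicity $n$, the set $\Phi^{-1}(\hR)$ consists of $n$ analytic arcs crossing at equal angles. Hence $G=\overline P\cap\Phi^{-1}(\hR)$ is a finite graph that contains $\partial P$ and has no vertex of degree less than two. The components of $P\setminus G$, which we call faces, are finite in number. Each is mapped properly by $\Phi$ onto $\HH$ or $-\HH$.

Some face is simply connected. Indeed, take a Jordan curve in $G$ that encloses as few faces as possible, and a face $T$ inside it. If $T$ were not simply connected, a Jordan curve in $T$ would surround a component of $G$. That component would contain a Jordan curve enclosing fewer faces.

Replacing $\Phi$ by $-\Phi$ if necessary, we assume that $\Phi(T)=\HH$. If $d$ is the degree of $\Phi|_T$, the Riemann--Hurwitz formula reads
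\begin{equation}\label{eq:RH}
d-1=\sum_{w\in\HH}d\Big(1-\frac1{n(w)}\Big).
\end{equation}
Suppose that $d>1$. Each nonzero term is at least $d/2$, so there is exactly one, and it comes from a point $w_0$ with $n(w_0)=d$. All zeros and poles of $(\Phi-w_0)/(\Phi-\bar w_0)$ in $\Omega$ then have order $d$. As $\Omega$ is simply connected, this function has a meromorphic $d$-th root $H$. Now $|H|=1$ on $\partial P$, so $\mathcal C^{-1}\circ H\in\R(\Phi)$. Thus $(w-w_0)/(w-\bar w_0)$ is the $d$-th power of a rational function, which is absurd.

Hence $d=1$, and \eqref{eq:RH} gives $n(w)=1$ for all $w\notin\hR$. Consequently $\Phi$ maps \emph{every} face conformally onto $\HH$ or $-\HH$.

\medskip\noindent\emph{Step 4: the faces form a kaleidoscope.}
Let $T$ be any face and let $\psi_T$ be the inverse of $\Phi|_T$. The cluster set of $\psi_T$ at $w\in\hR$ is a connected subset of the finite set $\Phi^{-1}(w)\cap\overline P$. So $\psi_T$ extends continuously to $\hR$. The extension is injective because $\Phi\circ\psi_T$ is the identity, and hence $T$ is a Jordan domain.

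Near a point $w\in\hR$ with $n(w)=1$, the map $\psi_T$ is a local inverse of $\Phi$, so $\partial T$ is an analytic arc near $\psi_T(w)$. If $w$ is finite, the equation $S_\psi=Q$ has a local solution that is real on $\R$, and $\psi_T$ is a M\"obius transform of it. Thus $\psi_T$ maps each component of $\{w\in\hR:n(w)=1\}$ into a circle. At the image of a point with $n(w)>1$, the angle of $T$ is $\pi/n(w)$. So $T$ is a Coxeter polygon.

Finally, let two faces $T,T'$ share an arc, with reflection $\sigma$. They are mapped onto opposite half-planes. The reflection principle gives $\psi_{T'}(w)=\sigma(\psi_T(\bar w))$ near the image of the arc, and so on the whole half-plane $\Phi(T')$. Hence $T'=\sigma(T)$. The faces form a kaleidoscope with folding map $\Phi$, and the claim is proved. \qed

\subsection{Proof of Theorem \ref{thm:straight}}

If $\partial P$ lies in the edges of a reflection tiling, the elliptic function attached to that tiling is a nonconstant element of $K(\Omega)$.

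Conversely, let $F\in K(\Omega)$ be nonconstant. Choose a simply connected domain $\Omega'$ with $\overline P\subset\Omega'\subset\Omega$, and write $K(\Omega')=\R(\Phi)$ as above. For an affine map $m$ we have
$$
\frac{(\Phi\circ m)''}{(\Phi\circ m)'^2}=\frac{\Phi''}{\Phi'^2}\circ m.
$$
Since the sides of $P$ are affine images of real intervals, $\Phi''/\Phi'^2$ belongs to $K(\Omega')$. It therefore equals $Q_1(\Phi)$ for a real rational function $Q_1$. For each tile $T$ this gives $\psi_T''/\psi_T'=-Q_1$. Hence $\arg\psi_T'$ is locally constant on $\R$ outside a finite set, and $T$ has straight sides.

So $T$ generates a reflection tiling. The other tiles are obtained from $T$ by successive reflections in sides, so they belong to the same tiling, and $\partial P$ lies in its edges. The folding map $\Phi$ is elliptic. Thus $F$ coincides with an elliptic function on $\Omega'$, and then on $\Omega$. \qed

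\subsection{Proof of Theorem \ref{thm:nev}}

Condition (a) is clearly sufficient. To treat (b) and (c), we take a nonconstant $F\in K(\D)$ and show that it is not of bounded type.

Assume (b). Each side reflection $\sigma$ is a hyperbolic isometry of $\D$, and $F\circ\sigma=\overline F$ on $\D$. So $F$ takes at most two values on each orbit of $W(P)$, and the orbits do not accumulate in $\D$. Fix $p\in P$ lying on no side circle, with $w=F(p)$ finite. In a given orbit, choose a point $z$ at least hyperbolic distance from $p$. If $z\notin\overline P$, the geodesic from $p$ to $z$ crosses a side, and the reflection in that side moves $z$ closer to $p$. Hence every orbit meets $\overline P$. Every point of $\D$ is therefore within a fixed hyperbolic distance of the orbit of $p$, so this orbit violates the Blaschke condition. Since $(F-w)(F-\bar w)$ vanishes on it, $F$ is not of bounded type.

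Assume (c). Map $\D$ onto $\HH$ by a M\"obius map that sends the common point to $\infty$. Then $P$ becomes a polygon with straight sides, and $F$ becomes elliptic by Theorem \ref{thm:straight}. The part in $\HH$ of a translated lattice violates the Blaschke condition $\sum \operatorname{Im}z/(1+|z|^2)<\infty$. Again $F$ is not of bounded type.

For the necessity, suppose that (a), (b) and (c) all fail. Then $K(\D)=\R(\Phi)$ as in the proof of Theorem \ref{thm:circ}, and it suffices to show that $\Phi$ satisfies \eqref{eq:AS}. We rely on the following factorization.

\begin{lemma}\label{lem:lift}
Let $K(\D)=\R(\Phi)$, with $\Phi$ as in the proof of Theorem \ref{thm:circ}. There are a surface $X\in\{\hC,\C,\D\}$, a properly discontinuous group $\Gamma$ of automorphisms of $X$ with quotient map $J:X\to X/\Gamma=\hC$, and locally univalent maps $u:\D\to X$ and $\delta:X\to\hC$, such that
$$
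\Phi=J\circ u\qquad\text{and}\qquad\delta\circ u=\mathrm{id}.
$$
For each $\gamma\in\Gamma$, the map $\delta\circ\gamma$ is a M\"obius transform of $\delta$.
\end{lemma}

\begin{proof}
We use the uniformization of orbifolds \cite[Appendix E]{Mi}. Let $n$ be a positive integer-valued function on $\hC$, equal to $1$ outside a finite set. Then there exist $X,\Gamma,J$ as above such that $J$ has multiplicity $n(J(x))$ at every $x$, except in two cases: when $n>1$ at exactly one point, or at exactly two points with different values. For the function $n$ of Step 2, the points where $n>1$ correspond to the vertices of a tile. A circular polygon cannot have exactly one vertex, and if it has exactly two, its angles are equal. So the exceptions do not occur.

If $\Phi(z)=J(x)$, the two maps have the same multiplicity at these points. There is then a univalent germ $u$ with $u(z)=x$ and $J\circ u=\Phi$. Two local solutions of $J\circ u=\Phi$ differ by an element of $\Gamma$, so any of them continues along all paths in $\D$. The monodromy theorem gives $u:\D\to X$.

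The inverse of such a germ is univalent near $x$. Off the critical points of $J$, it locally has the form $\psi\circ J$ with $S_\psi=Q$. Univalent germs of this form exist at every $x\in X$: if $J(x)$ is not a value of $\Phi$, it is a value of $\overline{\Phi(\bar z)}$, which also solves \eqref{eq:ode}. Two such germs at the same point differ by a M\"obius map. Hence a local inverse of $u$ continues to a locally univalent map $\delta$ on $X$, and $\delta\circ u=\mathrm{id}$ by the identity theorem. Since $J\circ\gamma=J$, the map $\delta\circ\gamma$ has the same local form as $\delta$, which gives the last assertion.
\end{proof}

Note that $u$ is univalent and that $\Gamma$ is cocompact. Below, $C$ denotes various positive constants.

\medskip\noindent\emph{Case 1: $X=\hC$.} Here $\delta$ is a M\"obius map. So $\Phi$ is rational and of bounded type.

\medskip\noindent\emph{Case 2: $X=\C$.} Now $\Gamma$ contains a lattice of translations and $J$ is elliptic, so $\Phi^\#\leq C|u'|$. The function $S_\delta$ is entire and doubly periodic, hence constant. Thus $\delta$ is a M\"obius transform of $x$ or of $e^{ax}$ with $a\neq0$. Accordingly, $u=m$ or $u=a^{-1}\log m$ for a M\"obius map $m$.

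If $u=a^{-1}\log m$, then $u'$ is rational with only simple poles, none of them in $\D$. Since $(1-|z|)/|z-\zeta|^2\leq1/|z-\zeta|$ for $|\zeta|\geq1$, we get
\begin{equation}\label{eq:log}
\int_\D|(\log m)'(z)|^2(1-|z|)\,\d A(z)<\infty,
\end{equation}
and \eqref{eq:AS} follows.

If $u=m$, then $\Phi$ is meromorphic on $\hC$ apart from an essential singularity at $\zeta=m^{-1}(\infty)\notin\D$. The identity $\Phi\circ\sigma=\overline\Phi$ forces each side reflection $\sigma$ to fix $\zeta$. As (c) fails, $\zeta\notin\T$. So $\Phi$ is meromorphic near $\overline\D$ and \eqref{eq:AS} holds.

\medskip\noindent\emph{Case 3: $X=\D$.} The function $(1-|x|^2)J^\#(x)$ is $\Gamma$-invariant, hence bounded. Therefore
\begin{equation}\label{eq:kappa}
\Phi^\#(z)\leq\frac{C\kappa(z)}{1-|z|^2},\qquad\text{where }\kappa(z)=\frac{(1-|z|^2)|u'(z)|}{1-|u(z)|^2}\in(0,1].
\end{equation}
Put $k=\sup\kappa$.

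Suppose first that $k<1$, and let $v=\log\kappa$. A computation gives
$$
\Delta v=\frac{4(\kappa^2-1)}{(1-|z|^2)^2},\qquad
|\nabla v|=\bigg|\frac{u''}{u'}-\frac{2\bar z}{1-|z|^2}+\frac{2\bar uu'}{1-|u|^2}\bigg|.
$$
Every univalent function on $\D$ satisfies $|(1-|z|^2)u''/u'-2\bar z|\leq4$ \cite[Proposition 1.2]{Po}. Hence $(1-|z|^2)|\nabla v|\leq6$. With $\varepsilon=(1-k^2)/18$ we obtain
$$
-\Delta(\kappa^\varepsilon)=\varepsilon\kappa^\varepsilon\big(-\Delta v-\varepsilon|\nabla v|^2\big)
\geq\frac{36\,\varepsilon^2\kappa^\varepsilon}{(1-|z|^2)^2}\geq\frac{36\,\varepsilon^2\kappa^2}{(1-|z|^2)^2}.
$$
So $\kappa^\varepsilon$ is positive and superharmonic. Green's formula on $r\D$, with $r\to1$, yields
$$
\int_\D-\Delta(\kappa^\varepsilon)\log\frac1{|z|}\,\d A\leq2\pi\kappa(0)^\varepsilon.
$$
Together with \eqref{eq:kappa}, this proves \eqref{eq:AS}.

Suppose now that $k=1$. Choose automorphisms $m_j$ of $\D$ with $\kappa(m_j(0))\to1$. Choose $\gamma_j\in\Gamma$ so that the maps $u_j=\gamma_j\circ u\circ m_j$ send $0$ into a fixed compact subset of $\D$. A subsequence converges to a self-map $u_\infty$ of $\D$, which is an automorphism by the equality case of the Schwarz--Pick lemma. By Lemma \ref{lem:lift}, each $\delta\circ u_j$ is a M\"obius map. So is the nonconstant limit $\delta\circ u_\infty$. Hence $\delta$ and $u$ are M\"obius maps.

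We claim that $u(\D)\neq\D$. Otherwise $\Phi$ is invariant under a cocompact group of automorphisms of $\D$, so it does not extend across any point of $\T$. For a side reflection $\sigma$, we have $\Phi=\overline{\Phi\circ\sigma}$ on the connected set $\D\cap\sigma(\D)$, and this extends $\Phi$ to $\D\cup\sigma(\D)$. It follows that $\sigma(\D)\subset\D$, and so $\sigma(\D)=\D$. This is (b), which we excluded.

Thus $u(\D)$ is a smaller disc, either relatively compact in $\D$ or internally tangent to $\T$. In both situations $u'$ is bounded, and for a suitable $\zeta\in\T$,
$$
1-|z|+|z-\zeta|^2\leq C(1-|u(z)|^2),\qquad z\in\D.
$$
By \eqref{eq:kappa}, the integrand in \eqref{eq:AS} is at most $C/(1-|z|+|z-\zeta|^2)$, which is integrable on $\D$. \qed

\subsection{Proof of Theorem \ref{thm:bdry}}

Uniqueness fails if and only if $K(\D)$ contains a nonconstant function $F$ of bounded type whose radial limits lie in $\hR$ almost everywhere. Let $W^*$ be the group generated by $W(P)$ and the reflection in $\T$.

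Assume (A), and pick $a\in\C$ outside the $W^*$-orbit of $\infty$. For $\gamma\in W^*$, let $F_\gamma$ be $\gamma-a$ if $\gamma$ is holomorphic, and $\overline{\gamma-a}$ otherwise. Then $F=\prod_\gamma F_\gamma$ is a nonconstant rational function, and $F\circ\sigma=\overline F$ for every reflection $\sigma\in W^*$. So $F$ is real on $\T\cup\partial P$.

Assume (B), and let $m:\D\to\HH$ be the given map. Let $J$ be an elliptic function mapping the rectangle $(0,h)\times(0,\pi/N)$ conformally onto $\HH$. Then $F=J\circ\log m$ is real on $\partial P$ and on $\T$ minus two points. It is of bounded type by \eqref{eq:log} and \eqref{eq:AS}.

Conversely, let $F$ be as in the first sentence of the proof. Write $F=R\circ\Phi$ with $R$ rational, and $\Phi=J\circ u$ as in Lemma \ref{lem:lift}. We first show that $F$ extends meromorphically across each $\zeta\in\T$ at which it has a radial limit.

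The fibers of $R$ are finite and the radial cluster set of $\Phi$ is connected, so $\Phi(r\zeta)$ tends to some $w_0$ as $r\to1$. For a small disc $V$ about $w_0$, each component of $J^{-1}(V)$ contains one point of $J^{-1}(w_0)$ and shrinks to it as $V$ shrinks. Hence $u(r\zeta)$ tends to a point $x_0\in X$, and $\delta(x_0)=\zeta$. On the end of the radius, $u$ agrees with the local inverse of $\delta$ that sends $\zeta$ to $x_0$. This inverse extends $u$, and hence $F$, across $\zeta$.

Let $\Lambda\subset\T$ be the set of points across which $F$ does not extend. It is closed, and we have just seen that it has length zero. By continuity $F$ is real on $\T\setminus\Lambda$, so by reflection it is meromorphic on $\hC\setminus\Lambda$. Let $\sigma$ be a side reflection. The compact set $\Lambda\cup\sigma(\Lambda)$ has length zero, so its complement is connected, and $F=\overline{F\circ\sigma}$ there. The right-hand side is meromorphic off $\sigma(\Lambda)$. Hence $\Lambda\subset\sigma(\Lambda)$ and, since $\sigma$ is an involution,
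$$
\sigma(\Lambda)=\Lambda.
$$

If $\Lambda$ has at least three points, every $\sigma$ preserves $\T$, and condition (b) of Theorem \ref{thm:nev} holds. If $\Lambda$ is a single point, condition (c) holds. Both are impossible because $F$ is nonconstant and of bounded type.

If $\Lambda$ is empty, $F$ is rational. Only finitely many M\"obius maps leave it invariant, so $W^*$ is finite and (A) holds.

Finally, suppose that $\Lambda$ has two points. Transfer everything to $\HH$ so that $\Lambda=\{0,\infty\}$. Each side circle is then a line through $0$ or a circle centered at $0$. The function $F(e^x)$ is meromorphic on $\C$. It is real on the lines $\operatorname{Im}x=0$ and $\operatorname{Im}x=\pi$, and on the horizontal and vertical lines that correspond to the sides. Reflecting in two parallel such lines produces a period, perpendicular to them, whose length is twice their distance. The real periods and the purely imaginary periods form cyclic groups. So the horizontal lines lie in $\{\operatorname{Im}x\in(\pi/N)\Z\}$ and the vertical ones in $\{\operatorname{Re}x\in b+h\Z\}$, for some $N$, $h$ and $b$. A dilation of $\HH$ makes $b=0$, which gives (B). \qed

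\subsection{Examples and Remarks}

\begin{corollary}
Let $P$ be a polygon with straight sides and let $\Omega\supset\overline P$ be a domain.
\begin{enumerate}
\item[(i)] If $P$ is a triangle, $\partial P$ is a uniqueness set for $\hol(\Omega)$ if and only if its angles are none of
$$
\Big(\frac\pi3,\frac\pi3,\frac\pi3\Big),\quad\Big(\frac\pi2,\frac\pi4,\frac\pi4\Big),\quad\Big(\frac\pi2,\frac\pi3,\frac\pi6\Big),\quad\Big(\frac{2\pi}3,\frac\pi6,\frac\pi6\Big).
$$
\item[(ii)] If $P$ is a regular $N$-gon, $\partial P$ is a uniqueness set for $\hol(\Omega)$ if and only if $N\notin\{3,4,6\}$.
\item[(iii)] If $P=(0,1)^2\setminus([a,1]\times[b,1])$ with $0<a,b<1$, then $\partial P$ is a uniqueness set for $\hol(\Omega)$ if and only if $a$ or $b$ is irrational.
\item[(iv)] If $\overline P\subset\D$, then $\T\cup\partial P$ is always a uniqueness set for $\mathcal N$.
\end{enumerate}
\end{corollary}

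\begin{proof}
For (i)--(iii) we apply Theorem \ref{thm:straight}. In a reflection tiling, the angles between edges are all multiples of $\pi/4$ or all multiples of $\pi/6$. This leaves only the four triangles in (i). The first three are tiles, and the fourth consists of two mirror copies of the third.

For (ii), a rectangular tiling allows only $N=4$. After a similarity, the vertices of a triangular reflection tiling lie in $\mathbb Q(i)$ or in $\mathbb Q(i\sqrt3)$. The ratio $e^{2\pi i/N}$ of consecutive side vectors must lie in the same field, so $N\in\{3,4,6\}$. These three values do occur.

For (iii), the parallel lines of a reflection tiling in a given direction are equally spaced, which forces $a,b\in\mathbb Q$. If $a,b\in\mathbb Q$, a fine square grid contains $\partial P$.

For (iv) we apply Theorem \ref{thm:bdry}. In case (A), the finite group $W(P)$ of Euclidean isometries would have a fixed point in $\C$, lying on all the side lines. In case (B), each side line would either join two fixed points of $\T$ or be their perpendicular bisector. Neither family of lines bounds a polygon.
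\end{proof}

\begin{remark}
For circular sides, the answer does depend on $\Omega$, and the criterion is not the discreteness of $W(P)$. Take $P=\{1<|z|<2,\ 0<\arg z<\alpha\}$ with $\alpha\in(0,\pi)\setminus\pi\mathbb Q$. Then $W(P)$ contains an irrational rotation, and $\partial P$ is a uniqueness set for $\hol(3\D)$ by \cite[Theorem 2.1]{Pe}, since equality of moduli propagates along the two diameters. However, $P$ has four right angles, so it is a kaleidoscope with one tile. Its folding map is an elliptic function of $\log z$, and uniqueness fails in $\C\setminus(-\infty,0]$.
\end{remark}

\begin{remark}
The hypothesis $\overline P\subset\Omega$ cannot be weakened to $\partial P\subset\Omega$. Let $P$ be a regular pentagon. At a vertex $p$, a suitable rotation of $(z-p)^5$ sends the two adjacent sides into the positive and the negative real axis. These maps, together with arc length on the open sides, make $\partial P$ a compact real-analytic manifold. Such a manifold embeds analytically in a Euclidean space \cite{Mo}, so it carries a nonconstant real-analytic function. This function extends holomorphically to a neighborhood of $\partial P$ in $\C$ and is real on $\partial P$. Uniqueness therefore fails in that neighborhood.
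\end{remark}

\begin{remark}
All the special cases in Theorems \ref{thm:nev} and \ref{thm:bdry} occur. A compact Coxeter polygon bounded by hyperbolic geodesics satisfies (b) but not (a), since its folding map is an automorphic function on $\D$. The image in $\D$ of a square with closure in $\HH$ satisfies (c) but not (a). Case (B) occurs for any cell of the polar grid that does not touch $\R$. For (A), take the symmetry group of the cube acting on the unit sphere of $\R^3$. Its chamber $x_1\geq x_2\geq x_3\geq0$ does not meet the mirror $x_1=0$, and we project the hemisphere $x_1>0$ stereographically onto $\D$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{CP} I. Chalendar and J. R. Partington, \emph{Phase retrieval on circles and lines}, Canad. Math. Bull. (2024), arXiv:2403.16255.

\bibitem{Fe} A. Felikson, \emph{Coxeter decompositions of hyperbolic polygons}, European J. Combin. 19 (1998), 801--817.

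\bibitem{GKR} P. Grohs, S. Koppensteiner and M. Rathmair, \emph{Phase retrieval: uniqueness and stability}, SIAM Rev. 62 (2020), 301--350.

\bibitem{Ja} P. Jaming, \emph{Uniqueness results in an extension of Pauli's phase retrieval problem}, Appl. Comput. Harmon. Anal. 37 (2014), 413--441.

\bibitem{JKP} P. Jaming, K. Kellay and R. Perez III, \emph{Phase retrieval for wide band signals}, J. Fourier Anal. Appl. 26 (2020), Paper No. 54.

\bibitem{Li} L. Liehr, \emph{Arithmetic progressions and holomorphic phase retrieval}, arXiv:2308.05722.

\bibitem{Mi} J. Milnor, \emph{Dynamics in One Complex Variable}, 3rd ed., Princeton University Press, 2006.

\bibitem{Mo} C. B. Morrey, \emph{The analytic embedding of abstract real-analytic manifolds}, Ann. of Math. 68 (1958), 159--201.

\bibitem{Neh} Z. Nehari, \emph{Conformal Mapping}, McGraw-Hill, 1952.

\bibitem{Nev} R. Nevanlinna, \emph{Analytic Functions}, Springer, 1970.

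\bibitem{Pe} R. Perez III, \emph{A note on the phase retrieval of holomorphic functions}, Canad. Math. Bull. 64 (2021), 779--786.

\bibitem{PLB} V. Pohl, N. Li and H. Boche, \emph{Phase retrieval in spaces of analytic functions on the unit disk}, Proc. International Conference on Sampling Theory and Applications (SampTA), IEEE, 2017.

\bibitem{Po} Ch. Pommerenke, \emph{Boundary Behaviour of Conformal Maps}, Springer, 1992.

\bibitem{St} K. Stephenson, \emph{Analytic functions sharing level curves and tracts}, Ann. of Math. 123 (1986), 107--144.

\bibitem{We} M. Wellershoff, \emph{Phase retrieval of entire functions and its implications for Gabor phase retrieval}, arXiv:2202.03733.

\end{thebibliography}

\end{document}
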